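# The Exact Worst-Case Value of Fault Detection in Markov Games with Observed States

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies designed against a budget of malfunctions read a counter of the remaining budget, so running them requires a perfect fault detector. We determine what is lost without one. Consider any finite fault-switching Markov game whose state is observed. A team that faces $n\ge1$ adaptively placed faults, none of them reported, can earn the optimal value of a team that faces $m\ge n$ reported faults, minus

$$\Delta\Big(\frac{n}{n+1}\Big)^{m-n}.$$

Here $\Delta$ is the largest gap between the fault-free value and the value under unlimited faults. No detectability assumption is needed. The policy replaces the counter by a deterministic rule, the *ratchet*, that reads only the states and the critic.

The constant is optimal for all $m\ge n\ge1$ over games that allow signed rewards and cost-free adversarial moves. For pure action overrides with returns in $[0,1]$ and $n\ge2$, the budget $m$ needed for loss $\delta\to0$ lies between $(n-1-o(1))\ln(1/\delta)$ and $(n+1+o(1))\ln(1/\delta)$. We also characterise the worst-case value of detection for every prefix-closed constraint on the fault sequence that permits single faults.

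## 1. Introduction

A cooperative team that assumes perfect execution can be broken by one malfunction. A team that expects a malfunction at every step is often too cautious to be useful. The usual compromise gives the adversary a budget. Mguni et al. (2025) bring this idea to multi-agent reinforcement learning (MARL). In their framework, MARTA, a Switcher chooses when a malfunction occurs and which agent suffers it. Their budgeted variant, MARTA-B, adds the remaining budget to the state.

Budgeted policies are useful because they relax as the adversary spends. During training the count is available, since the trainer induces the faults. After deployment it generally is not. In a stochastic environment a malfunction can look exactly like bad luck, and an adaptive adversary can exploit the doubt.

The difficulty is as old as the budgeted model. Mannor et al. (2012) solve the adaptive case assuming that deviations are observed. They justify this by external signals or by nearly disjoint outcome distributions, and in the latter case suggest designing for one or two extra deviations. This raises a basic question: **can designing for extra faults replace fault detection in general, and how many extra faults does it take?**

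For normalised returns, charging a fixed cost per fault gives an elementary answer: about $n/\delta$ faults, for loss $\delta$. We show that the right answer is about $n\ln(1/\delta)$. The team need not infer what happened. It acts as though a fault has occurred only when that assumption raises its critic by more than a price, and the price rises as such assumptions accumulate.

**Contributions.** Items 1–3 concern finite games with observed states.

**1.** We introduce the ratchet, which converts a budget-reading policy and its critic into a policy that needs no fault reports. The loss is exponentially small in the extra budget (Theorem 3.1). It also handles several simultaneous budgets, or one renewable budget (Theorem 4.1).

**2.** We prove that the worst-case value of detection under general fault constraints equals a probabilistic constant that involves no game (Theorem 3.2). For one budget this constant is exactly $(n/(n+1))^{m-n}$ (Theorem 3.3). The extremal games use signed rewards and cost-free adversarial moves.

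**3.** For $n\ge2$, we show that the logarithmic factor is necessary already for MARTA's action overrides (Theorem 3.4). A fixed fault cost can be exponentially worse, however it is tuned (Proposition 3.5).

**4.** We show that no such guarantee holds for permanently hijacked agents or for hidden states (Section 5).

## 2. The Ratchet Framework

A *fault-switching game* has a horizon $H$, a finite state set with initial state $s_0$, a finite joint action set $\mathcal A=\prod_{i=1}^N\mathcal A_i$, and a finite set of Switcher moves. Each move $b$ has a label $\kappa(b)\in F\cup\{0\}$, where $F$ is a finite alphabet of faults. Moves labelled $0$ are cost-free, and at least one exists.

At step $t=0,\dots,H-1$ the team proposes $a_t\in\mathcal A$. The Switcher sees the whole past and $a_t$, and chooses $b_t$. Then $s_{t+1}\sim P_t(\cdot\mid s_t,a_t,b_t)$, and the team earns a real reward $r_t=r_t(s_t,a_t,b_t,s_{t+1})$. The *return* is $\sum_t r_t$. We merge MARTA's Adversary into the Switcher.

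An *override game* is the case studied by Mguni et al. The only cost-free move does nothing, and every other move overwrites one agent's action. Rewards and transitions depend on $(a_t,b_t)$ only through the executed joint action. A game is *normalised* if its rewards are nonnegative and sum to at most $1$ along every path.

**Fault models.** A *fault model* $\mathfrak F$ is a prefix-closed set of finite words over $F$ that contains every one-letter word. The Switcher *obeys* $\mathfrak F$ if its nonzero labels always form a word of $\mathfrak F$.

The main example is a *budget* $n\in\{1,2,\dots\}^d$. Labels lie in $\{0,1\}^d$, and their sum must be at most $n$ in each coordinate. MARTA-B's counter corresponds to $d=1$, and a separate budget for each agent corresponds to $d=N$.

**Monitored and blind teams.** A *monitored* policy sees the states, its own proposals and all past labels. A *blind* policy sees only the states and its own proposals. Both may use shared randomness. We compare two values:

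- $V(\mathfrak G)$ is the best expected return a monitored policy guarantees against Switchers obeying $\mathfrak G$.
- $W(\mathfrak F)$ is the best expected return a blind policy guarantees against Switchers obeying $\mathfrak F$.

For budgets we write $V(m)$ and $W(n)$. Backward induction on the state and the word gives a deterministic optimal monitored policy.

Let $V_t^{\rm nom}(s)$ be the value from $(t,s)$ when only cost-free moves are allowed, and $V_t^{\rm all}(s)$ the value when all moves are always allowed. Define

$$\Delta=\max_{t,s}\big(V^{\rm nom}_t(s)-V^{\rm all}_t(s)\big).$$

In a normalised game, $\Delta\le1$.

**Certified policies.** Fix a budget $m$. Let $\pi_t(s,y)$ be a policy and $U_t(s,y)$ a critic, where the integer vector $0\le y\le m$ is the remaining budget. The pair is *certified* if $U_H=0$ and, for all $t<H$, $s$ and $y$,

$$U_t(s,y)\le \mathbb E_{a\sim\pi_t(s,y)}\ \min_{b:\,\kappa(b)\le y}\ \mathbb E_{s'}\big[r_t(s,a,b,s')+U_{t+1}(s',y-\kappa(b))\big].\tag{1}$$

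The *spread* of $U$ is $\Delta_U=\max_{t,s,y,y'}\big(U_t(s,y)-U_t(s,y')\big)$.

Every budget-reading policy is certified by its own worst-case value function. For the optimal pair, $U_0(s_0,m)=V(m)$. Its spread is at most $\Delta$, since $V_t^{\rm all}\le U_t(\cdot,y)\le V_t^{\rm nom}$.

**The ratchet mechanism.** For an integer $\nu\ge1$, define

$$\varphi_\nu(y)=\begin{cases}\Delta_U\,\big(\tfrac{\nu}{\nu+1}\big)^{y-\nu},& y\ge\nu,\\[2pt] \Delta_U\,(2-y/\nu),&0\le y\le\nu.\end{cases}$$

Given the true budget $n\le m$, put $\Phi(y)=\sum_{k=1}^d\varphi_{n_k}(y_k)$. The ratchet starts at $y_0=m$, plays $a_t\sim\pi_t(s_t,y_t)$, and updates

$$y_{t+1}\in\operatorname*{arg\,max}_{\mathbf 1\le y\le y_t\vee n}\ \big[U_{t+1}(s_{t+1},y)-\Phi(y)\big].\tag{2}$$

Here $\vee$ is the coordinatewise maximum, and ties are broken by a fixed rule. Agents that see the state all compute the same $y_t$ without communicating. For $d=1$ an update takes at most $m$ critic evaluations. In general the number of counter values is exponential in $d$.

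## 3. Analysis of the Ratchet

Complete proofs are in the Appendix. None relies on a theorem of Mguni et al. (2025).

**Theorem 3.1.** *Let $\mathbf 1\le n\le m$, and let $(\pi,U)$ be certified for budget $m$. The ratchet is a blind policy. Against every Switcher with budget $n$, its expected return is at least*

$$U_0(s_0,m)-\Delta_U\sum_{k=1}^d\Big(\frac{n_k}{n_k+1}\Big)^{m_k-n_k}.$$

*Proof sketch.* An unreported fault costs at most the current slope of $\Phi$, because rule (2) could always have recorded it. The slopes never decrease. The true faults therefore cost at most the budget times the final slopes. The potential is chosen so that this amount has already been recovered through increases of the critic, except for the initial term $\Phi(m)$. ∎

For normalised games the bound does not depend on the horizon, the state space or the number of agents. With $n=3$, designing for $m=52$ reported faults brings the loss below $10^{-6}$. With a budget of $n$ for each of $N$ agents, $m=O(n\ln(N/\delta))$ per agent gives loss $\delta\le1/2$. Remark A.2 covers approximate critics, discounting and simultaneous moves.

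We next identify what detection is worth under general fault models. The answer is expressed through the following experiment.

A *source* is a randomised rule with private memory, a finite length $T$ and a finite message set $O$. At step $t=0,\dots,T-1$ it outputs a message $o_t\in O$ and a label $f_t\in F\cup\{0\}$. It then receives a reply $g_t\in F\cup\{0\}$. It obeys $\mathfrak F$ if its labels do so for every sequence of replies.

A *record* is a sequence $h=(o_0,g_0,\dots,o_{t-1},g_{t-1})$. Let $q(\cdot\mid h)$ be the conditional law of $(o_t,f_t)$ given the messages in $h$, when the replies are held fixed at those in $h$. It is arbitrary if those messages have probability zero.

The *shadow* of the source is the process generated by $(o_t,g_t)\sim q(\cdot\mid h_t)$, where $h_t$ is its own record so far. Thus the shadow redraws each fault from its publicly predicted law and forgets what was really spent.

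A word $\omega\in\mathfrak G$ is *exhausted* if $\omega f\notin\mathfrak G$ for some $f\in F$. A label sequence *exhausts* $\mathfrak G$ if some prefix of its word is exhausted. Define

$$D(\mathfrak F,\mathfrak G)=\sup_{\text{sources obeying }\mathfrak F}\ \Pr\big(\text{the shadow labels exhaust }\mathfrak G\big).$$

**Theorem 3.2.** *For any fault models $\mathfrak F,\mathfrak G$ over $F$, every fault-switching game satisfies*

$$V(\mathfrak G)-W(\mathfrak F)\le\Delta\cdot D(\mathfrak F,\mathfrak G).$$

*The supremum of $V(\mathfrak G)-W(\mathfrak F)$ over all fault-switching games with $\Delta\le1$ equals $D(\mathfrak F,\mathfrak G)$.*

*Proof sketch.* Against a monitored team, the Switcher plays the shadow of its best strategy against a blind team. Its reports are then useless until it exhausts $\mathfrak G$. Conversely, any source can be turned into a betting game. The bets are fair for a blind team, while a monitored team can secure the exhaustion probability without risk. ∎

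The blind policy behind Theorem 3.2 comes from the minimax theorem and may need shared randomness. For one budget, the ratchet attains the same constant explicitly and deterministically.

**Theorem 3.3.** *For one budget and all integers $m\ge n\ge1$,*

$$\sup_{\text{games with }\Delta\le1}\big[V(m)-W(n)\big]=\Big(\frac n{n+1}\Big)^{m-n}.$$

*For $d$ budgets, put $\delta_k=(n_k/(n_k+1))^{m_k-n_k}$. The supremum lies between $1-\prod_k(1-\delta_k)$ and $\min\{1,\sum_k\delta_k\}$.*

The last two bounds differ by a factor of at most $e/(e-1)$. The extremal games use signed rewards and several cost-free moves. The next result shows that nearly the same exponent occurs without either.

**Theorem 3.4.** *Let $m\ge n\ge2$ and $L=\lceil m/(n-1)\rceil+1$. There is a normalised override game with three agents, in which nothing is paid until play ends, such that*

$$V(m)-W(n)\ge \frac{e^{-L-1}}{8L^2}.$$

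*Consequently, let $\delta\le1/e$, and let $m^*$ be the least $m\ge n$ such that $V(m)-W(n)\le\delta$ in all normalised override games. Then*

$$(n-1)\Big(\ln\tfrac1\delta-2\ln\ln\tfrac1\delta-6\Big)\ \le\ m^*\ \le\ n+\Big\lceil(n+1)\ln\tfrac1\delta\Big\rceil .$$

MARTA's other mechanism is a fixed cost $c$ per fault. The *$c$-priced game* is the zero-sum game with unlimited faults in which each fault pays the team an extra $c$. It has an optimal Markov policy, which is blind. That policy can be far worse than the ratchet.

**Proposition 3.5.** *Let $m\ge n\ge1$. In every normalised game, an optimal Markov policy of the $(1/m)$-priced game guarantees $V(m)-n/m$ against $n$ faults. In some normalised game, for every $c\ge0$, every optimal policy of the $c$-priced game guarantees at most $V(m)-n/(32m)$ against $n$ faults.*

## 4. The Ratchet with a Renewable Malfunction Budget

In a long task it is natural to limit the rate and burst size of faults. Let the Switcher hold a bucket of at most $n$ tokens, initially full, and spend one per fault. At each of $J$ fixed times it gains $\rho\ge1$ tokens, up to capacity.

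The team designs for a bucket of capacity $m$ that gains $\rho'>\rho$ tokens at the same times. We treat a refill as a separate step at which nothing else happens. At such a step, certification means

$$U_t(s,y)\le U_{t+1}(s,\min\{y+\rho',m\}).$$

**Theorem 4.1.** *Let $\nu=\lceil n\rho'/(\rho'-\rho)\rceil$ and $m\ge\nu$, and let $(\pi,U)$ be certified for the larger bucket. Run the ratchet with $\nu$ in place of $n$, and set $y_{t+1}=\min\{y_t+\rho',m\}$ at refills. Against every Switcher with the smaller bucket, the expected return is at least*

$$U_0(s_0,m)-\Delta_U\Big(1+\frac{J\rho}{\nu}\Big)\Big(\frac{\nu}{\nu+1}\Big)^{m-\nu}.$$

Suppose $\rho\le n$ and $\rho'=(1+\varepsilon)\rho$ with $\varepsilon\le1$. Then capacity $m=O\big((n/\varepsilon)\ln((J+2)/\delta)\big)$ gives loss $\delta\Delta_U$. The logarithmic factor therefore falls only on the burst size. The designed fault rate exceeds the true rate by just a factor $1+\varepsilon$.

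## 5. Where Detection Cannot Be Replaced

**Can the faults be permanent?** Label each fault by the agent it affects. Let $\mathfrak H_j$ allow unlimited faults on at most $j$ distinct agents. Consider a source that picks one agent uniformly and names it at every step. Its shadow names independent uniform agents, so $D(\mathfrak H_1,\mathfrak H_m)=1$ for every $m<N$. The obstruction also appears in override games.

**Proposition 5.1.** *For $N\ge3$, $1\le m<N$ and $\varepsilon>0$, some normalised override game with $N$ agents has $V(\mathfrak H_m)\ge1-\varepsilon$ and $W(\mathfrak H_1)\le m/N+\varepsilon$.*

**Can the state be hidden?** Theorem 3.1 allows $\pi$ to act on local observations, provided rule (2) is evaluated on the state and its output reaches the agents. Some access to the state is necessary.

**Proposition 5.2.** *Suppose both kinds of team see only a common observation of the state, while the Switcher sees the state. For every $m\ge1$ and $\varepsilon>0$, some normalised three-agent override game has $V(m)\ge1-\varepsilon$ and $W(1)\le\varepsilon$.*

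## 6. Related Work

**Budgeted robustness.** The closest work is Mannor et al. (2012). Their adaptive model is our monitored problem, and (1) with equality at the optimal policy is their recursion. They also study unobserved deviations at a set of states fixed in advance, and prove that problem NP-hard; see also Wu et al. (2024). Our blind problem has deviations that are both adaptive and unobserved. Tracking the budget in the state is also the method of Sootla et al. (2022) and Mguni et al. (2025). Grover et al. (2026) use it to extend the resilient controllers of Neider et al. (2017) to stochastic games. We know of no earlier sharp comparison between the blind and monitored values.

**Hidden attacks and fault detection.** Tian et al. (2021) study learning in Markov games with unobserved opponent actions. Their opponent has no budget, so hiding its actions affects learning but leaves the value unchanged. Sun and Wang (2026) study online learning under hidden Byzantine overwrites. In control, the distinction between designs with and without fault diagnosis is classical (Jiang and Yu, 2012). Theorems 3.2 and 3.3 quantify it for Markov games.

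**Techniques.** Several ingredients have familiar origins. Comparing problems with different budgets is resource augmentation (Sleator and Tarjan, 1985). Exponential prices are standard in online load balancing (Aspnes et al., 1997). Exponential tails for projections of bounded increasing processes are classical (Garsia, 1973), and the shadow is a relative of decoupled tangent sequences (de la Peña and Giné, 1999). Our lower bounds use the replication of a martingale by bets (Shafer and Vovk, 2001). Rakhlin and Sridharan (2017) relate martingale tail bounds to deterministic online strategies. The contributions here are rule (2), its guarantee, and the exact identification of the value of detection.

## Conclusion

When the state is observed and faults are limited in number, designing for logarithmically more faults replaces a perfect fault detector. A single maximisation over the critic achieves this with the optimal worst-case constant. For general fault models, the worst-case value of detection is the probability that a publicly redrawn copy of the faults exhausts the design constraint. The exact constant for normalised override games remains open.

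# Supplementary Material

## A. Proof of Technical Results

### Notation & Preliminaries

"Play ends" means that the game enters an absorbing state with zero rewards. To bound $W$ from above, it suffices to fix one randomised Switcher and bound the return of every deterministic blind policy against it.

For $y\ge1$, the definition of $\varphi_\nu$ gives

$$c_\nu(y):=\varphi_\nu(y-1)-\varphi_\nu(y)=\frac{\varphi_\nu(y\vee\nu)}{\nu}.\tag{3}$$

Hence $\varphi_\nu$ and $c_\nu$ are nonnegative and nonincreasing, and $\nu c_\nu(y)\le\varphi_\nu(y)$. For a vector $y$, write $c(y)=(c_{n_k}(y_k))_k$.

**Lemma A.1.** *If $n\le\bar y\le m$, the maximum of $U_t(s,y)-\Phi(y)$ over $0\le y\le\bar y$ is attained at some $y\ge\mathbf 1$.*

*Proof.* Suppose $y\le\bar y$ and $y_k=0$. Then

$$\Phi(y)-\Phi(\bar y)\ge\varphi_{n_k}(0)-\varphi_{n_k}(n_k)=\Delta_U\ge U_t(s,y)-U_t(s,\bar y).$$

So $\bar y$ does at least as well as $y$. ∎

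### Proof of Theorem 3.1

Let $\kappa_t=\kappa(b_t)$ and $x_t=\sum_{j<t}\kappa_j$, so that $x_t\le n$. Define

$$X_t=\sum_{j<t}r_j+U_t(s_t,y_t)-\Phi(y_t)+\langle c(y_t),x_t\rangle .$$

Since $y_t\ge\mathbf 1$ and $\kappa_t\in\{0,1\}^d$, we have $0\le y_t-\kappa_t\le y_t\vee n$. By (2), Lemma A.1 and (3),

$$U_{t+1}(s_{t+1},y_{t+1})-\Phi(y_{t+1})\ge U_{t+1}(s_{t+1},y_t-\kappa_t)-\Phi(y_t)-\langle c(y_t),\kappa_t\rangle .$$

Also $y_{t+1}\vee n\le y_t\vee n$, so (3) gives $c(y_{t+1})\ge c(y_t)$. Therefore

$$\langle c(y_{t+1}),x_{t+1}\rangle\ge\langle c(y_t),x_t\rangle+\langle c(y_t),\kappa_t\rangle .$$

Adding these inequalities yields

$$X_{t+1}-X_t\ge r_t+U_{t+1}(s_{t+1},y_t-\kappa_t)-U_t(s_t,y_t).$$

Every move satisfies $\kappa(b)\le y_t$. By (1), the right side has nonnegative conditional mean whatever the Switcher does. Thus

$$\mathbb EX_H\ge X_0=U_0(s_0,m)-\Phi(m).$$

Finally, $U_H=0$ and $\langle c(y_H),x_H\rangle\le\langle c(y_H),n\rangle\le\Phi(y_H)$. Hence $X_H\le\sum_t r_t$, which proves the theorem. ∎

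**Remark A.2.** The same proof covers three variations.

- If (1) holds only after adding an error $e_t(s,a,b)$ to the reward, apply the theorem to the rewards $r+e$. The extra loss is $\mathbb E\sum_t e_t(s_t,a_t,b_t)$.
- If the Switcher moves without seeing $a_t$, place the minimum in (1) outside the expectation over $a$. The agents may then randomise independently.
- For discounted games with bounded rewards and critic, treat discounting as termination with probability $1-\gamma$, with $U=0$ after termination. Then $X_t\le\sum_{j<t}r_j+U_t(s_t,y_t)$, and the expectation of the last term tends to zero.

### Proof of Theorem 3.2

**Upper bound.** The blind problem is a finite zero-sum game. By the minimax theorem, some mixed Switcher strategy $\sigma$ obeying $\mathfrak F$ holds every blind policy to at most $W(\mathfrak F)$.

For an observable history $e=(s_0,a_0,\dots,s_t)$ and a proposal $a$, let $\bar\sigma(\cdot\mid e,a)$ be the conditional law of $b_t$ under $\sigma$. We condition on the states in $e$, with the proposals held fixed at $a_0,\dots,a_{t-1},a$. On null histories, choose a cost-free move.

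By induction on $t$, the strategies $\sigma$ and $\bar\sigma$ give the same law of $(e_t,a_t,b_t,s_{t+1})$ against every blind policy. They therefore give the same expected return.

Let $w(e)$ be the best continuation return against $\bar\sigma$ from $e$. This is the value of a decision process whose states are the observable histories. It satisfies

$$w(s_0)\le W(\mathfrak F),\qquad w(e_t)\ge V^{\rm all}_t(s_t),\qquad w(e_t)\ge\mathbb E_{\bar\sigma}[r_t+w(e_{t+1})\mid e_t,a]\ \text{ for all }a.\tag{4}$$

Let $\pi$ be a deterministic optimal monitored policy for $\mathfrak G$, extended arbitrarily to words outside $\mathfrak G$. Let the Switcher play $\bar\sigma$ against $\pi$ until the first time $\tau$ at which its word is exhausted, with $\tau=\infty$ if this never happens. From $\tau$ on, it plays optimally using only cost-free moves. This strategy obeys $\mathfrak G$.

Since $\bar\sigma$ ignores its own past moves, the last inequality in (4) remains valid given the full history. Optional stopping gives

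$$\begin{aligned}V(\mathfrak G)&\le\mathbb E\Big[\sum_{t<\tau\wedge H}r_t+\mathbf 1_{\{\tau\le H\}}V_\tau^{\rm nom}(s_\tau)\Big]\\&\le\mathbb E\Big[\sum_{t<\tau\wedge H}r_t+w(e_{\tau\wedge H})\Big]+\Delta\Pr(\tau\le H)\\&\le W(\mathfrak F)+\Delta\Pr(\tau\le H).\end{aligned}$$

To bound this probability, define a source that privately simulates the game with Switcher $\sigma$. It computes proposals by $\pi$, using the replies in place of the labels. It outputs $o_t=s_{t+1}$ and $f_t=\kappa(b_t)$, and it obeys $\mathfrak F$.

With the replies fixed, the simulated team is blind. So $q$ is the law of $(s_{t+1},\kappa(b_t))$ under $\bar\sigma$. The shadow therefore has the law of the states and labels when $\pi$ plays against $\bar\sigma$. It follows that $\Pr(\tau\le H)\le D(\mathfrak F,\mathfrak G)$.

**Lower bound.** Fix a source obeying $\mathfrak F$, and fix $\varepsilon\in(0,1)$. Let $M(h)$ be the probability that the full label sequence exhausts $\mathfrak G$ when the shadow is continued from the record $h$. Then $M\in[0,1]$, and records shorter than $T$ satisfy

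$$M(h)=\sum_{o,f}q(o,f\mid h)\,M(h,o,f).\tag{5}$$

We construct a game with steps $0,\dots,T$. At step $t\ge1$ the state is a record with its last reply missing. The team's proposal supplies a reply, completing a record $h_t$. The record $h_0$ is empty.

The Switcher's moves are the pairs $(o,f)$, labelled $f$, and a cost-free move *settle*. Put $C=|O|^T/\varepsilon$. The team's proposal also selects one of three options.

- **Stop.** Play ends with no further reward.
- **Challenge with $f^*\in F$.** Play ends. The reward is $-C$ if the Switcher's move has label $f^*$, and $1$ otherwise.
- **Bet.** If the Switcher settles, play ends with reward $1$. If it plays $(o,f)$, the reward is $M(h_t)-M(h_t,o,f)$ and the next state is $(h_t,o)$. At step $T$, a bet counts as a stop.

Stopping gives $V^{\rm all}\ge0$, and settling gives $V^{\rm nom}\le1$. Thus $\Delta\le1$.

Let the monitored team reply with the true labels. It bets until the word is exhausted, and then challenges with a forbidden letter. If the word is never exhausted, it stops at step $T$.

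After $t$ unsettled bets its total is $M(h_0)-M(h_t)\ge M(h_0)-1$. A settlement or a challenge adds $1$. If it stops, then $M(h_T)=0$. Hence $V(\mathfrak G)\ge M(h_0)$.

Against a blind team, the Switcher privately chooses one of two modes.

- With probability $1-\varepsilon$, it runs the source on the team's replies and answers a challenge with a cost-free move.
- With probability $\varepsilon$, it sends uniform independent messages with label $0$ and answers a challenge $f^*$ with label $f^*$.

Both modes obey $\mathfrak F$. Fix a deterministic blind policy, whose replies are functions of the messages. In the first mode each bet has conditional mean zero, by (5). In the second the bets total at most $T$.

Consider any message sequence after which the policy challenges. It occurs together with the second mode with probability at least $\varepsilon|O|^{-T}$. That challenge therefore contributes at most $1-C\varepsilon|O|^{-T}=0$ to the expected return. So $W(\mathfrak F)\le\varepsilon T$. Let $\varepsilon\to0$ and take the supremum over sources. ∎

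**Remark A.3.** Showing rewards to the blind team does not change the supremum. Replace a bet's reward $\xi$ at step $t$ by a lottery that, with probability $\lambda$, ends play and pays $\xi/(\lambda(1-\lambda)^t)$. Multiply the other payments at step $t$ by $(1-\lambda)^{-t}$. Nothing is now paid before play ends, and expected returns are unchanged. Moreover $\Delta\le(1-\lambda)^{-T}$, which tends to $1$ as $\lambda\to0$.

### Proof of Theorem 3.3

The upper bounds follow from Theorem 3.1 for the optimal pair, and from Theorem 3.2 with $D\le1$. For the lower bound with $d=1$, we construct a source and apply Theorem 3.2.

Fix $\eta\in(0,1)$ and divide time into rounds of $n$ steps. The first message of each round announces whether the source retired in an earlier round. All other messages are constant. A retired source outputs label $0$. An active source behaves as follows at the start of a round.

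- If it has received at least $m-n$ nonzero replies, it outputs $n$ faults and retires.
- Otherwise, with probability $\eta$ it outputs $n$ faults and retires. With probability $1-\eta$ it outputs none.

The source obeys budget $n$. In a round of the second kind, the shadow labels are independent Bernoulli$(\eta)$ variables. Retirement is announced afterwards with probability $\eta$, independently of these labels. So the shadow gains at least one fault without retirement with probability

$$\alpha=(1-\eta)\big(1-(1-\eta)^n\big).$$

As the number of rounds grows, the probability of reaching $m-n$ shadow faults before retirement tends to at least $(\alpha/(\alpha+\eta))^{m-n}$. The next round then adds $n$ shadow faults with certainty, exhausting budget $m$. Finally, $\alpha/(\alpha+\eta)\to n/(n+1)$ as $\eta\to0$.

For $d$ budgets, run independent copies in the $d$ coordinates. Their shadows are independent, and exhausting one coordinate suffices. ∎

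### Proof of Theorem 3.4

Put $\ell=n-1$, $\eta=1/L$ and $R=L^2$. There are $R$ rounds, each consisting of $\ell$ *attack* steps followed by one *exit* step. Give attack steps weight $\mu_t=1/\ell$ and exit steps weight $\mu_t=1$. The weights sum to $2R$.

**An auxiliary martingale.** Mark each step independently with probability $\eta$. Let $Z$ count the marked attack steps, and put

$$\Xi=\mathbf 1\{\text{no exit step is marked}\}\cdot\min\{1,(Z-m)^+/\ell\}.$$

For each integer $u\ge0$, let $M_t(u)$ be the expectation of $\Xi$ when the process starts at step $t$ with count $u$ and no marked exit. The function $M_t$ takes values in $[0,1]$, is nondecreasing, and is $1/\ell$-Lipschitz. For $z\in\{0,1\}$ define

$$\xi_t(u,z)=\begin{cases}M_t(u)-M_{t+1}(u+z)&\text{at attack steps},\\ M_t(u)-(1-z)M_{t+1}(u)&\text{at exit steps}.\end{cases}$$

Then $|\xi_t|\le\mu_t$, and $\xi_t(u,z)$ has mean zero when $z\sim\text{Bernoulli}(\eta)$.

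The binomial variable $Z$ has integer mean $L\ell\ge m+\ell$. An integer mean of a binomial law is also a median (Kaas and Buhrman, 1980). Using $\ln(1-\eta)\ge-\eta-\eta^2$, we obtain

$$M_0(0)\ge\tfrac12(1-\eta)^R\ge\tfrac12e^{-L-1}.\tag{6}$$

**The game.** The state records only whether play has ended. Each of three agents names a number in $\{0,\dots,R\ell\}$. If the three executed numbers are distinct, play ends with reward $0$. Otherwise let $u$ be the majority number, and let $z=1$ exactly when the numbers are not unanimous.

With probability $\mu_t/\sum_{j\ge t}\mu_j$ the step is *audited*. Play then ends with reward

$$\frac12+\frac{\xi_t(u,z)}{2\mu_t}\in[0,1].$$

An unaudited exit step with $z=1$ ends play with reward $1/2$. In all other cases play continues. The last step is always audited.

**The monitored team.** All agents name the number $u_t\le m$ of faults reported at earlier attack steps. One override cannot change the majority. Against a deterministic Switcher, the expected return is

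$$\frac12+\frac1{4R}\sum_t\xi_t(u_t,z_t).$$

The sum runs along the unaudited path, up to and including the first exit step with $z_t=1$, if there is one.

At an attack step $u_{t+1}\ge u_t+z_t$. So each term is at least $M_t(u_t)-M_{t+1}(u_{t+1})$, and the term for an exit step with $z_t=1$ equals $M_t(u_t)$. Since $M_H(u)=0$ for $u\le m$, the sum is at least $M_0(0)$. By (6),

$$V(m)\ge\frac12+\frac{e^{-L-1}}{8L^2}.$$

**The blind team.** The Switcher draws a round $J\in\{1,2,\dots\}$ with $\Pr(J=j\mid J\ge j)=\eta$. It breaks unanimity at every step of round $J$, and otherwise leaves unanimous proposals alone. If a proposal is not unanimous, it instead uses at most one override to make the three numbers distinct.

Play ends by the exit step of round $J$. Before any step, at most $\ell$ faults have therefore been used, so the Switcher obeys budget $n$.

A blind team still playing in round $j$ has learned only that $J\ge j$. Under a unanimous proposal, $z$ is thus conditionally Bernoulli$(\eta)$, and an audit pays $1/2$ on average. Every other ending pays at most $1/2$. Hence $W(n)\le1/2$.

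**The bounds on $m^*$.** The upper bound follows from Theorem 3.1 and $n/(n+1)\le e^{-1/(n+1)}$.

For the lower bound, put $\Lambda=\ln(1/\delta)\ge1$. At $m=m^*$ the construction requires $L+2\ln L\ge\Lambda-1-\ln8$. Either $L\ge\Lambda$ or $\ln L\le\ln\Lambda$, and in both cases $L\ge\Lambda-2\ln\Lambda-4$. Now use $L\le m^*/(n-1)+2$. ∎

### Proof of Proposition 3.5

In the $(1/m)$-priced game, let the team follow an optimal monitored policy for budget $m$, and play arbitrarily once that budget is exceeded. Compare any Switcher with the version that plays only cost-free moves from the moment it would make fault $m+1$.

The two plays agree unless the original exceeds $m$ faults. In that case its priced return exceeds $1$. So the priced value is at least $V(m)$. An optimal Markov policy of the priced game collects at most $n/m$ in fault payments against budget $n$, which proves the first claim.

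For the second claim, nature publicly selects one of two branches with equal probability. In each branch, the team chooses between a safe return of $1/2$ and a risky option. Faults matter only after the risky option is chosen.

- In branch 1, the risky option lasts $4m$ steps. It pays $0$ if every step is faulty, and $1$ otherwise.
- In branch 2, it lasts $n$ steps. It pays $\frac12+\frac n{16m}-\frac{x}{8m}$, where $x$ is the number of faults in those steps.

Taking the risk only in branch 1 shows that $V(m)\ge3/4$.

If $c<1/(8m)$, every optimal priced policy chooses safety in branch 1. Its guarantee against $n$ faults is then at most $1/2$.

If $c\ge1/(8m)$, every optimal priced policy takes the risk in branch 2. There $n$ faults reduce its return to $\frac12-\frac n{16m}$. Its overall guarantee is at most $\frac34-\frac n{32m}$. ∎

### Proof of Theorem 4.1

Write $\varphi=\varphi_\nu$ and $c=c_\nu$. Let $x_t\in[0,n]$ be the number of tokens missing from the true bucket, and define $X_t$ as in the proof of Theorem 3.1. At ordinary steps that proof gives $\mathbb EX_{t+1}\ge\mathbb EX_t$. Since $n\le\nu$, we again have $X_H\le\sum_tr_t$.

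At a refill, the counter moves from $y$ to $y'=\min\{y+\rho',m\}$, and $x$ becomes $(x-\rho)^+$. Put $\Gamma=\varphi(y)-\varphi(y')\ge0$. By (3), $0\le c(y)-c(y')\le\Gamma/\nu$. Certification then gives

$$X_{t+1}-X_t\ge\Gamma-n\big(c(y)-c(y')\big)-\rho\,c(y')\ge\Big(1-\frac n\nu\Big)\Gamma-\rho\,c(y').$$

If $y'=y+\rho'$, then $\Gamma=\sum_{j=1}^{\rho'}c(y+j)\ge\rho'c(y')$. The right side is then nonnegative, because $1-n/\nu\ge\rho/\rho'$.

Otherwise $y'=m$, and the right side is at least $-\rho\varphi(m)/\nu$. Summing over the $J$ refills gives

$$\mathbb E\sum_tr_t\ge U_0(s_0,m)-\Big(1+\frac{J\rho}\nu\Big)\varphi(m).\qquad∎$$

### Proof of Proposition 5.1

Each agent plays either $\bot$ or a set $I$ of $N-m$ agents. If no set is executed by a strict majority, the system fails. If $I$ has a strict majority, the system fails with probability $p$ when some member of $I$ executed a different action, and otherwise survives. The state records only survival. The return is $1$ if the system survives all $H$ steps.

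The monitored team unanimously proposes a set that avoids every agent reported faulty. Each step with a risk of failure then reveals a new faulty agent. Hence $V(\mathfrak H_m)\ge1-mp$.

Against a blind team, choose an agent $i$ uniformly and override it with $\bot$ at every step. A deterministic blind policy is a fixed sequence of proposals. We may assume that each has a majority set $I_t$, since otherwise the return is zero.

Let $x_i$ count the steps with $i\in I_t$. Its average over $i$ is $H(1-m/N)$. By convexity, the survival probability given $i$ is at most

$$(1-p)^{x_i}\le 1-\frac{x_i}{H}+\frac{x_i}{H}(1-p)^H.$$

Thus $W(\mathfrak H_1)\le m/N+(1-p)^H$. Choose $p$ small and then $H$ large. ∎

### Proof of Proposition 5.2

Nature draws a hidden time $\tau$ uniformly from $\{1,\dots,K\}$. Each of three agents has action set $\{1,\dots,K\}$. A hidden trap is armed if the executed action at step $\tau$ is not unanimous.

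The agents observe nothing about the state until step $K$ has passed. They then see a uniformly random $L$-element subset of $\{1,\dots,K\}$ containing $\tau$. The return is $1$ if the trap is unarmed or a majority executes $\tau$ at the final step, and $0$ otherwise.

The monitored team always proposes unanimously. At the final step it names a listed time at which a fault was reported, if there is one. If the trap is armed, $\tau$ is such a time. The other listed times are drawn after those faults are placed, so one of them was also reported with probability at most $m(L-1)/(K-1)$. Hence

$$V(m)\ge1-\frac{m(L-1)}{K-1}.$$

Against a blind team, the Switcher arms the trap with at most one fault. Given the team's observations, $\tau$ is uniform on the list, so $W(1)\le1/L$. Choose $L$ large and then $K$ large. ∎
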